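# Adaptive Flows over Time: Approximation Schemes and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive maximum flow over time problem of Bertsimas, Nasrabadi, and Stiller (2013). A planner fixes a flow over time, up to Γ arcs fail, and as much as possible must be rerouted to the sink within the planned flow. The data are integers written in binary, and flow may wait at nodes. For every fixed Γ, we give a fully polynomial-time approximation scheme (FPTAS) on arbitrary directed networks. It respects the deadline and the capacities exactly.

We then let the arcs fail at times that the operator does not know in advance. This multistage problem has exponentially many scenarios even for one failure. On acyclic networks it also has an FPTAS for every fixed Γ, and the scheme returns a policy of polynomial size.

Finally, we determine the exact complexity of both problems. They are EXP-complete for every fixed Γ ≥ 1. On acyclic networks they are PSPACE-complete for Γ = 1 and EXP-complete for every fixed Γ ≥ 2.

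*Subject classifications:* flows over time; multistage robust optimization; approximation schemes; computational complexity.

## 1. Introduction

A maximum flow over time can be found with one static minimum cost flow computation (Ford and Fulkerson 1958), although the time-expanded network has exponential size. Bertsimas et al. (2013) asked what becomes of this problem when arcs can fail. In their adaptive model, a planner commits to a flow over time $f$, and an adversary removes at most $\Gamma$ arcs. The operator then sends as much as possible through the remaining network without exceeding $f$ on any arc at any time.

Static robust flows have since been studied in depth (Bertsimas et al. 2016, Disser and Matuschke 2020, Matuschke 2025). For flows over time, Gottschalk et al. (2018) and Biefel et al. (2025) treat uncertain transit times in models without rerouting. For the adaptive model we know of no results beyond the original ones. These are that temporally repeated flows need not be optimal, and that the problem is weakly NP-hard.

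The hardness argument needs a correction. Theorem 7 of Bertsimas et al. (2013) reduces PARTITION to the question of whether the optimal value is positive for $\Gamma=1$. It infers two arc-disjoint short paths from a positive value. However, a positive value only requires one short path per scenario, which can be checked in polynomial time. For the no-instance $(2,2,2)$, the reduction produces three pairs of parallel arcs in series, with transit times 12 and 14 and horizon 40. Sending $1/3$ along each path with exactly one slow arc guarantees $1/3$. Thus neither hardness nor approximability had been settled.

The model also assumes that all failures are known before any flow moves. In a pipeline or a logistics network, a link may break while goods are on their way to it. The operator must then hedge against later failures while recovering from earlier ones. This is a multistage robust problem with exponentially many decision epochs.

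The closest results concern flows over time without failures. Minimum cost and multicommodity flows over time are NP-hard (Klinz and Woeginger 2004, Hall et al. 2007). The standard approximation tool is the condensed time-expanded network of Fleischer and Skutella (2007); see Chen et al. (2026) for a recent application. It rounds transit times and exceeds the horizon by a factor $1+\varepsilon$, so it does not bound what arrives by the actual deadline.

**Our contribution.**

1. For every fixed $\Gamma$, the adaptive maximum flow over time problem has an FPTAS on arbitrary networks (Theorem 1).
2. For every fixed $\Gamma$, the multistage problem has an FPTAS on acyclic networks (Theorem 2).
3. Both problems are EXP-complete for every fixed $\Gamma\ge1$, so neither has an exact polynomial-time algorithm. On acyclic networks they are PSPACE-complete for $\Gamma=1$ and EXP-complete for every fixed $\Gamma\ge2$ (Theorem 3).

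Our algorithm discovers its own time grid and scenario tree. It alternates between solving a relaxation and refining it, as in dynamic discretization discovery (Boland et al. 2017). We bound the number of rounds by always choosing the solution of least norm, in the spirit of the perceptron argument (Novikoff 1962). The norm is built from dyadic interval sums, which are familiar from continual counting (Chan et al. 2011). The EXP-hardness proof uses the clause gadget of Even et al. (1976) and the encoding of computations by periodic formulas (Orlin 1981, Marathe et al. 1998).

**Structure of the Paper.** The two models are defined in §2. We approximate the original problem in §3 and the multistage problem in §4. The hardness results are in §5, and §6 lists what remains open.

## 2. The Adaptive Models

### 2.1. Flows over Time

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ arcs, a source $s$, and a sink $t$. Parallel arcs are allowed. Each arc $e$ has a positive integer capacity $u_e$ and a transit time $\tau_e\in\mathbb Z_+$. The horizon $T$ is a positive integer. We write $[\alpha,\beta)$ for a set of consecutive integers and call the elements of $[0,T)$ *steps*.

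An *array* $f$ gives the amount $f_e(\theta)\ge0$ that enters arc $e$ in step $\theta$. As usual (Skutella 2009), nothing may remain on an arc at the horizon, so $f_e(\theta)=0$ if $\theta+\tau_e\ge T$. Let $f_e[\theta]:=\sum_{\theta'<\theta}f_e(\theta')$. The *load* of $e$ is $f_e[T]$, and the *mass* of $f$ is $\|f\|:=\sum_e f_e[T]$. The excess of node $v$ is

$$\mathrm{ex}_f(v,\theta):=\sum_{e\in \mathrm{in}(v)}f_e[\theta-\tau_e]-\sum_{e\in\mathrm{out}(v)}f_e[\theta],\qquad 0\le\theta\le T .$$

An array $f\le u$ is a *preflow* if its excess is always nonnegative at every $v\ne s$. It is a *flow* if, in addition, $\mathrm{ex}_f(v,T)=0$ for $v\neq s,t$. Its value is $\mathrm{Val}(f):=\mathrm{ex}_f(t,T)$.

The time-expanded network $G^T$ has a copy $(v,\theta)$ of each node for each step, with all copies of $s$ identified. For $e=(v,w)$, the *arc copy* $(e,\theta)$ leads from $(v,\theta)$ to $(w,\theta+\tau_e)$. Uncapacitated waiting arcs join consecutive copies of each node. Flows over time are the static flows from $s$ to $(t,T-1)$ in $G^T$.

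A *route* is a walk in $G^T$ from $s$ to $(t,T-1)$ or back to $s$. The *length* of a walk is its number of arc copies. A walk without $s$ as an inner node can be *shortened* to length less than $n$, by waiting instead of returning to a node.

By the max-flow min-cut theorem, the largest value of a flow below an array $c\le u$ is

$$\min\Big\{\sum_{e=(v,w)}\ \sum_{\theta\in[t_v,\,t_w-\tau_e)}c_e(\theta)\ :\ t_v\in\{0,\dots,T\},\ t_s=0,\ t_t=T\Big\}. \tag{1}$$

### 2.2. Two Stages and Many Stages

A *scenario* is a set $\mu$ of at most $\Gamma$ arcs. Let $N\le(m+1)^\Gamma$ be the number of scenarios. For a flow $f$, let $M(f,\mu)$ be the largest value of a flow $g\le f$ that vanishes on $\mu$. Put $\mathrm{AVal}(f):=\min_\mu M(f,\mu)$.

**Adaptive Maximum Flow over Time Problem**

*Input:* A network with capacities, transit times, and a horizon, in which at most $\Gamma$ arcs can fail.

*Task:* Find a flow that attains $Z:=\max_f \mathrm{AVal}(f)$.

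Bertsimas et al. (2013) use continuous time. Averaging over unit intervals preserves the capacities, the relation $g\le f$, and the excess at integer times. The two formulations therefore have the same optimal value.

A *history* is a sequence $\sigma=((e_1,\theta_1),\dots,(e_k,\theta_k))$ of $k\le\Gamma$ distinct arcs with steps $\theta_1\le\dots\le\theta_k$. Arc $e_i$ accepts no flow from step $\theta_i$ on, but flow already on it still arrives. Let $\theta_\sigma:=\theta_k$, with $\theta_\emptyset:=0$. Histories form a tree, in which the parent of $\sigma$ is obtained by deleting its last pair.

A *policy* for a flow $f$ assigns a preflow $g^\sigma\le f$ to each history, such that:

- **(P1)** $g^\sigma_{e_i}(\theta)=0$ for all $\theta\ge\theta_i$;
- **(P2)** $g^\sigma$ agrees with the preflow of its parent in all steps before $\theta_\sigma$.

Condition (P2) says that the operator cannot anticipate failures. Preflows are needed because a failure may strand flow. The value of the policy is $\min_\sigma \mathrm{Val}(g^\sigma)$.

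**Multistage Adaptive Maximum Flow over Time Problem**

*Input:* As above.

*Task:* Find a flow and a policy for it whose value is the maximum possible, $Z_{\rm ms}$.

All failures may occur in step 0, and every preflow dominates a flow of the same value. Hence $Z_{\rm ms}\le Z$.

The inequality can be strict. Let $T=\Gamma=2$. Join $s$ to a node $v$ by six arcs of capacity 1 and one arc of capacity 12, and add three paths $v,w_i,t$ of capacity 6. The arcs $(v,w_i)$ have transit time 1, and all others have transit time 0. The flow that fills the three paths has adaptive value 5. However, if the large arc fails in step 0, at most six units reach the nodes $w_i$ in step 1. A second failure then strands a third of them, so $Z_{\rm ms}\le4$.

One policy is always available. Decompose $f$ into routes, and let each unit follow its route until it meets a failed arc. We call this *following the routes*.

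If $Z>0$, every scenario leaves a path of transit time less than $T$. Sending $1/N$ along each of these paths and following the routes gives $Z_{\rm ms}\ge1/N$. Thus both optima are zero, or both lie between $1/N$ and $T\sum_e u_e$. When $\Gamma$ is part of the input, deciding whether $Z=0$ is the NP-hard length-bounded cut problem (Baier et al. 2010). This is why we fix $\Gamma$.

A *test* for $\lambda>0$ either fails or returns a solution of value at least $(1-\varepsilon)\lambda$. It must not fail if the optimum is at least $(1+\varepsilon)\lambda$. Running a test for $\lambda=(1+\varepsilon)^{j-1}/N$, $j=0,1,\dots$, up to $T\sum_eu_e$ yields a $(1-3\varepsilon)$-approximation. It therefore suffices to construct polynomial-time tests.

## 3. Approximation Results

**Theorem 1.** *Fix $\Gamma$. Given any network and $\varepsilon\in(0,1)$, one can compute a flow $f$ with $\mathrm{AVal}(f)\ge(1-\varepsilon)Z$ in time polynomial in the input size and $1/\varepsilon$. The flow is returned as a family of step functions.*

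### 3.1. Refining the Time Grid

We begin with the tool used in both approximation schemes. A *refinable program* has parameters $d$, $B$, and a depth bound $\Gamma'$. Its *state* consists of a rooted tree of *blocks*, of depth at most $\Gamma'$, and a set $C_\sigma$ of steps for each block $\sigma$. We call these steps the *checkpoints* of $\sigma$. Initially there is only the root, and it has no checkpoints. Inserting a checkpoint into $C_\sigma$ may create up to $m$ children of $\sigma$.

Block $\sigma$ has nonnegative variables $x^\sigma_i(\theta)$ for $1\le i\le d$ and $\theta\in[0,T)$, whose sum is at most $B$. From the state, a polynomial-time rule computes a list of integer *marks* and rational linear constraints of two kinds:

- A *local* constraint relates variables of the same step, possibly from different blocks. It is imposed in every step between two marks.
- A *cumulative* constraint relates prefix sums $x^\sigma_i[\theta]$ in which $\theta$ is a mark.

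A constraint is never withdrawn. A solution is *$\delta$-dense* on block $\sigma$ if the variables of $\sigma$ sum to at most $\delta$ over every interval of steps disjoint from $C_\sigma$.

**Lemma 1.** *Fix $\Gamma'$ and let $0<\delta\le B$. In time polynomial in the input size, $d$, and $B/\delta$, one can reach either an infeasible state, or a state together with a solution that is $\delta$-dense on every block. The solution is returned as a family of step functions.*

**Proof.** Choose the least $h\ge1$ with $2^h\ge T$. Extend all variables by zero to $[0,2^h)$, and make $T$ a mark. For a real vector $a$ indexed like a block, let $a_i(I):=\sum_{\theta\in I}a_i(\theta)$ and

$$\Psi(a):=\sum_{i=1}^d\ \sum_{I\text{ dyadic}}a_i(I)^2 ,$$

where the dyadic intervals are the sets $[j2^r,(j+1)2^r)\subseteq[0,2^h)$. Every feasible block has $\Psi(x^\sigma)\le(h+1)B^2$. Any interval $I$ is a disjoint union of at most $2h$ dyadic intervals, so the Cauchy–Schwarz inequality gives

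$$\Big(\sum_i a_i(I)\Big)^2\le 2hd\,\Psi(a). \tag{2}$$

Define

$$A:=1+\lceil 8dh(h+1)(\Gamma'+1)(B/\delta)^2\rceil,\qquad \nu_0:=1,\qquad \nu_{k+1}:=A\,\lceil 2mB/\delta\rceil\,\nu_k^2 ,$$

and let $\Phi(x):=\sum_\sigma\Psi(x^\sigma)/\nu_{\mathrm{depth}(\sigma)}$.

In each round, we minimize $\Phi$ subject to the current constraints. We stop if they are infeasible or if the minimizer is $\delta$-dense on every block. Otherwise, we *refresh* one block on which it is not. That is, we scan the steps from left to right and insert a checkpoint whenever the sum since the last insertion exceeds $\delta/2$. This inserts at most $2B/\delta$ checkpoints and makes the current solution $(\delta/2)$-dense on that block.

*Number of rounds.* Let $x$ and $x'$ be the minimizers of an earlier and a later round. Let $\bar x$ be the restriction of $x'$ to the blocks of the earlier round. Then $\bar x$ is feasible in the earlier round. Since $x$ minimizes a positive definite quadratic form over a convex set,

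$$\Phi(x')\ge\Phi(\bar x)\ge\Phi(x)+\Phi(\bar x-x).$$

Suppose that both rounds refresh the same block, of depth $k$. Some interval without checkpoints then has sum greater than $\delta$ under $x'$ and at most $\delta/2$ under $x$. By (2),

$$\Phi(x')-\Phi(x)>\frac{\delta^2}{8hd\,\nu_k}.$$

We claim that there are never more than $\nu_k$ blocks of depth $k$. If this holds up to the start of some round, then $\Phi\le(\Gamma'+1)(h+1)B^2$ in that round and all earlier ones. So by the end of the round, each block of depth $k$ has been refreshed at most $A\nu_k$ times. There are then at most $\nu_k\cdot A\nu_k\cdot 2mB/\delta\le\nu_{k+1}$ blocks of depth $k+1$. This proves the claim, and there are at most $1+\sum_{k\le\Gamma'}A\nu_k^2$ rounds.

*Cost of a round.* Starting from $[0,2^h)$, halve each dyadic interval $[\alpha,\beta)$ that has a mark strictly between $\alpha$ and $\beta$. Each mark causes at most $h$ splits. Averaging all variables over one of the final intervals preserves all constraints and does not increase $\Phi$. The minimizer is unique, so it is constant on these intervals.

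It is therefore the solution of a rational convex quadratic program of polynomial size, which can be solved exactly in polynomial time (Kozlov et al. 1979). The data of this program depend on earlier solutions only through integer checkpoints, so the numbers do not grow from round to round. Testing density and refreshing are elementary operations on step functions. □

### 3.2. Short Routes and Repair

To use Lemma 1, we need a good solution whose mass is polynomial in its value. We also need to remove small violations of flow conservation. Cycles obstruct the second task. A tiny amount of flow can circulate many times, and deleting it may destroy much of what the operator relies on. The next lemma deals with both points. Put $K:=\lceil nN/\varepsilon\rceil$ and $R:=(K+2)n$.

**Lemma 2.** *If $Z\ge(1+\varepsilon)\lambda>0$, there is a flow $f$ that is a sum of routes of length at most $R$ and total weight at most $2nN\lambda$. Moreover, for each scenario $\mu$ there is a flow $g^\mu\le f$ that vanishes on $\mu$ and has value $\lambda$ and mass at most $n\lambda$.*

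**Proof.** Let $z:=(1+\varepsilon)\lambda$, and let $f$ be an optimal flow. For each $\mu$, choose a flow $g^\mu\le f$ of value $z$ that vanishes on $\mu$ and consists of shortened routes to the sink. Let $\bar g:=\sum_\mu g^\mu$, and let $\hat g$ be the pointwise maximum of the $g^\mu$. Then

$$\hat g\le f,\qquad \hat g\le\bar g\le Nu,\qquad \|\hat g\|\le nNz .$$

Split each arc copy into a *red* copy carrying $\hat g$ and a second copy carrying $f-\hat g$. Decompose $f$ into simple routes and simple cycles that avoid $s$, and discard those without a red arc. Cut the others into *segments* after every red arc, and shorten the non-red part of each segment. A route with $\ell$ red arcs has $\ell+1$ segments, the last of which may be empty. A cycle with $\ell$ red arcs has $\ell$ segments. Each segment has length at most $n$, and the resulting flow lies between $\hat g$ and $f$.

Replace each route or cycle of weight $w$ by all its *windows* of $K$ consecutive segments, each with weight $w/K$. On a cycle, windows wrap around as often as necessary. On a route, we include windows that overhang an end and truncate them. Every segment is covered $K$ times, so the flow is unchanged. Each occurrence of a red arc ends exactly one window and is followed by the start of exactly one window. There are at most $\ell+K$ windows, of total weight at most $2\ell w$. All windows together therefore have weight at most $2\|\hat g\|$.

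We now complete the windows to routes. The windows that start after a red arc copy $a$ have total weight $\hat g_a/K\le\bar g_a/K$. Prefix them with the initial parts, up to and including $a$, of the routes of $\bar g$ through $a$. We can do this using at most a fraction $1/K$ of each such route. In the same way, extend the windows that end with $a$ by the remaining parts of these routes.

A route of $\bar g$ is used in this way once for each of its fewer than $n$ arcs. Hence the added flow is at most $(n/K)\bar g\le\varepsilon u$. We obtain routes of length at most $R$ whose sum lies between $\hat g$ and $(1+\varepsilon)u$. Dividing all flows by $1+\varepsilon$ completes the proof. □

**Lemma 3.** *Consider an acyclic network with $n'$ nodes, divided into sources, sinks, and inner nodes. Let $x$ be an array of step functions whose excess is always at least $-\delta$ at the non-sources and is zero at time $T$ at the inner nodes. In polynomial time one can compute $x'\le x$ with $\|x-x'\|\le2n'^2\delta$ that satisfies the same conditions with $\delta=0$.*

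**Proof.** Visit the non-sources in topological order. Let $D_v$ be the total amount already removed from arcs entering $v$. Remove the earliest $D_v+\delta$ units leaving $v$, or all of them if there are fewer. Write $\mathrm{In}$ and $\mathrm{Out}$ for the original cumulative inflow and outflow at a given time. The new cumulative outflow is

$$(\mathrm{Out}-D_v-\delta)^+\le(\mathrm{In}-D_v)^+,$$

which is at most the new cumulative inflow. The final excess at an inner node now lies between $0$ and $\delta$.

Next, visit the inner nodes in reverse order. Remove the latest arrivals at $v$ until its final excess is zero. The cumulative inflow is truncated at the total outflow, so the excess stays nonnegative.

In the first pass, the removed outflow at each node exceeds the removed inflow by at most $\delta$. In the second pass, the same holds with inflow and outflow exchanged. In either pass, the removed loads therefore decompose into paths of total weight at most $n'\delta$, each with fewer than $n'$ arcs. Each pass adds at most two breakpoints per arc. □

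### 3.3. The Approximation Scheme

**Proof of Theorem 1.** We construct a test for $\lambda$. The *layered network* has nodes $(v,i)$ for $0\le i\le R$. For each $e=(v,w)$ and $1\le i\le R$, it has an arc $(e,i)$ from $(v,i-1)$ to $(w,i)$ with transit time $\tau_e$. The copies of $s$ are sources, the copies of $t$ are sinks, and the other nodes are inner nodes. Set

$$B:=3nNR\lambda,\qquad \delta:=\frac{\varepsilon\lambda}{3n^2(R+1)^2}.$$

We use a single block. It contains an array $x$ on the layered network and an array $y^\mu$ on $G$ for each scenario. The constraints are:

1. $y^\mu_e(\theta)\le\sum_i x_{e,i}(\theta)\le u_e$, and $y^\mu_e=0$ for $e\in\mu$.
2. The final excess of $x$ is zero at the inner nodes, and $\mathrm{ex}_{y^\mu}(t,T)\ge\lambda$.
3. For each checkpoint $c$, the excess at time $c+1$ is nonnegative for $x$ at the non-sources, and for each $y^\mu$ at all $v\ne s$.

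This is a refinable program of depth 0, and $B/\delta$ is polynomial in $n$, $N$, and $1/\varepsilon$. Suppose that $Z\ge(1+\varepsilon)\lambda$. Take the flows of Lemma 2 and place the $i$th arc of each route in layer $i$. This gives a solution of mass at most $B$ that is feasible in every state.

Apply Lemma 1, and fail if it reaches an infeasible state. Otherwise, we have a $\delta$-dense solution. At most $\delta$ leaves a node before the first checkpoint, between two checkpoints, or after the last one. So each excess in constraint 3 is at least $-\delta$ at all times.

Let $x'$ be given by Lemma 3, and return $f_e:=\sum_i x'_{e,i}$. This is a flow in $G$. For any scenario $\mu$ and any vector $(t_v)$ as in (1),

$$\sum_{e=(v,w)}\ \sum_{\theta\in[t_v,\,t_w-\tau_e)}y^\mu_e(\theta)\ \ge\ \sum_{v}\mathrm{ex}_{y^\mu}(v,t_v)\ \ge\ \lambda-n\delta .$$

Since $y^\mu$ vanishes on $\mu$ and $\|(y^\mu-f)^+\|\le\|x-x'\|$, formula (1) gives

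$$M(f,\mu)\ge\lambda-n\delta-2n^2(R+1)^2\delta\ge(1-\varepsilon)\lambda .\qquad\square$$

## 4. Failures at Unknown Times

Throughout this section, $G$ is acyclic. No flow then uses an arc into $s$ or out of $t$, so we delete such arcs.

**Theorem 2.** *Fix $\Gamma$. Given an acyclic network and $\varepsilon\in(0,1)$, one can compute a flow $f$ and a description of a policy for $f$ of value at least $(1-\varepsilon)Z_{\rm ms}$, in time polynomial in the input size and $1/\varepsilon$. Each action of the policy can be computed in polynomial time from this description, the failures so far, and the amounts currently available at the nodes.*

### 4.1. Policies of Small Size

A *$(\lambda,\delta)$-skeleton* is a tree $\mathcal T$ of histories, with an array $y^\sigma$ and a set $C_\sigma$ of checkpoints for each $\sigma\in\mathcal T$. It must have the following properties:

- The root is the empty history. If $\sigma\in\mathcal T$ has fewer than $\Gamma$ failures, its children are its extensions by $(e,c)$, where $e$ is not in $\sigma$, $c\in C_\sigma$, and $c\ge\theta_\sigma$.
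- The arrays satisfy (P1) and (P2).
- Each $y^\sigma$ has excess at least $-\delta$ at all $v\ne s$ at all times, and $\mathrm{ex}_{y^\sigma}(t,T)\ge\lambda$.
- Each $y^\sigma$ is $\delta$-dense with respect to $C_\sigma$.

A skeleton contains plans only for failures at checkpoints. The next lemma shows that these plans suffice for all failure times.

**Lemma 4.** *Consider a $(\lambda,\delta)$-skeleton and a flow $f$ with $\|(y^\sigma-f)^+\|\le\eta$ for all $\sigma\in\mathcal T$. There is a policy for $f$ of value at least $\lambda-(n+\Gamma)\delta-\eta$.*

**Proof.** The operator maintains a history $\rho\in\mathcal T$, initially empty. An arc is *pending* if it has failed but does not occur in $\rho$. Each step $\theta$ has two parts.

1. While $\theta\in C_\rho$ and some arc is pending, extend $\rho$ by $(e,\theta)$, where $e$ is the pending arc that failed first.
2. Visit the nodes in topological order. Send $\min\{y^\rho_e(\theta),f_e(\theta)\}$ on each intact outgoing arc. If a node other than $s$ runs short, it sends all that it has, serving its arcs in a fixed order.

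This rule uses only the past and produces a preflow $g\le f$, so it is a policy.

Let $y$ be the array of the final history $\rho$. By (P2), $y$ agrees in each step with the array in use in that step. For a fixed $\rho$, the steps in which some arc remains pending form an interval without checkpoints. This can happen for at most $\Gamma$ histories $\rho$. Hence $y$ has mass at most $\Gamma\delta$ on arcs that have already failed.

Let $\Delta_v$ be the amount that $v$ withholds because of failures or the bound $f$. Then $\sum_v\Delta_v\le\Gamma\delta+\eta$. Put $W_e:=y_e[T]-g_e[T]$. We claim that for every $v\neq t$,

$$\sum_{e\in\mathrm{out}(v)}W_e\le\sum_{e\in\mathrm{in}(v)}W_e+\delta+\Delta_v .$$

This is clear if $v$ never runs short. Otherwise, consider the last step in which it does. After that step, its excess is zero under $g$ and at least $-\delta$ under $y$. So its shortfall up to that point is at most $\delta+\sum_{e\in\mathrm{in}(v)}W_e$, and its later shortfall is at most $\Delta_v$. This proves the claim.

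Summing the claim over $v\ne t$ gives $\sum_{e\in\mathrm{in}(t)}W_e\le(n+\Gamma)\delta+\eta$. □

A policy may send far more than it delivers, since it stocks nodes in case of later failures. We next bound how much it needs to send.

**Lemma 5.** *If some policy for $f$ has value at least $z>0$, then there is such a policy in which every $g^\sigma$ has mass at most $n(m+1)^{\Gamma+1}z$.*

**Proof.** Call a history $\sigma$ *$b$-light* if its preflow, and that of each descendant, sends at most $b$ out of each node in the steps from $\theta_\sigma$ on. We process the histories from the deepest level upward. Let $\sigma$ have $\Gamma-r$ failures, let $b:=(m+1)^rz$, and assume that all children of $\sigma$ are $b$-light. We make $\sigma$ $(m+1)b$-light without changing any step before $\theta_\sigma$.

Decompose $g^\sigma$ into weighted paths in $G^T$ from $s$ to nodes $(v,T-1)$. A path is *active* if it enters its last arc in a step $\theta\ge\theta_\sigma$. Treat the arcs in an order in which $e$ comes after all arcs leaving its head. Among the active paths whose last arc is $e$, keep those that enter $e$ earliest, up to total weight $b$. Remove the last arc from each of the others, so that its flow stays at the tail of $e$. Make the same change in each descendant, in the steps before its first failure beyond $\sigma$.

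This preserves (P1), (P2), the bound $f$, and the lightness of the children. The array $g^\sigma$ remains a preflow. Its value remains at least $z$, because an arc into $t$ is trimmed only if weight $b\ge z$ is kept on it.

Now consider a descendant whose first further failure occurs in step $\theta'$. Only the head $v$ of $e$ can lose excess. Up to time $\theta'$, this excess is the same as under $g^\sigma$. At a time $\theta>\theta'$, it changes only if some removed flow entered $e$ before $\theta'$ and arrived before $\theta$. In that case the kept paths did so as well. They have weight $b$ and never leave $v$.

The flow sent before step $\theta'$ therefore contributes at least $b$ to the excess of $v$ at time $\theta$. By lightness, the descendant sends at most $b$ out of $v$ from step $\theta'$ on. So the excess stays nonnegative. If $v=t$, nothing leaves $v$, and the final excess stays at least $z$.

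When all arcs have been treated, the active paths have total weight at most $mb$. Only active paths move from step $\theta_\sigma$ on, and each leaves a node at most once. Hence $\sigma$ is $(m+1)b$-light. In the end, the empty history is $(m+1)^{\Gamma+1}z$-light, which proves the lemma. □

Different histories may still use different parts of $f$. To bound the mass of $f$ itself, put

$$B_0:=2n(m+1)^{\Gamma+1}\lambda,\qquad \delta_0:=\frac{\varepsilon\lambda}{n+\Gamma},\qquad J:=\Big(1+\frac{mB_0}{\delta_0}\Big)^{\Gamma}.$$

**Lemma 6.** *If $Z_{\rm ms}\ge(1+\varepsilon)\lambda$, then some flow of mass at most $nJB_0$ has a policy of value at least $\lambda$.*

**Proof.** By Lemma 5, there is a flow $f$ with a policy of value at least $(1+\varepsilon)\lambda$ whose preflows have mass at most $B_0$. For each history, choose at most $B_0/\delta_0$ checkpoints that make its preflow $\delta_0$-dense. These choices generate a $((1+\varepsilon)\lambda,\delta_0)$-skeleton with at most $J$ histories. The pointwise maximum $\hat g$ of its arrays satisfies $\hat g\le f$ and $\|\hat g\|\le JB_0$.

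Decompose $f$ into routes. For each arc copy $a$, select fractions of the routes through $a$ with total weight $\hat g_a$. Give each route the largest weight selected for it. The result is a flow $f'$ with $\hat g\le f'\le f$ and value at most $\|\hat g\|$, so its mass is at most $nJB_0$. Now apply Lemma 4 to $f'$ with $\eta=0$. □

### 4.2. Computing the Policy

**Proof of Theorem 2.** We construct a test for $\lambda$. Set $B:=2nJB_0$ and $\delta:=\varepsilon\lambda/(2n^2+n+\Gamma)$. For fixed $\Gamma$, the ratio $B/\delta$ is polynomial in the input size and $1/\varepsilon$.

The blocks are histories. Checkpoints create children as in the definition of a skeleton. Block $\sigma$ contains an array $y^\sigma$, and the root also contains an array $x$. The constraints are:

1. $y^\sigma\le x\le u$, together with (P1) and (P2).
2. $\mathrm{ex}_x(v,T)=0$ for $v\ne s,t$, and $\mathrm{ex}_{y^\sigma}(t,T)\ge\lambda$.
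3. For each $c\in C_\sigma$, every array of block $\sigma$ has nonnegative excess at time $c+1$ at all $v\neq s$.

The first group is local, and the other two are cumulative. If $Z_{\rm ms}\ge(1+\varepsilon)\lambda$, the flow and policy of Lemma 6 give a feasible solution in every state.

Apply Lemma 1 with $\Gamma'=\Gamma$, and fail if it reaches an infeasible state. Otherwise, density implies that all excesses at nodes other than $s$ are at least $-\delta$. The arrays $y^\sigma$ then form a $(\lambda,\delta)$-skeleton.

Lemma 3 turns $x$ into a flow $f$ with $\|x-f\|\le2n^2\delta$. Return $f$ and the skeleton. The rule in Lemma 4 is a policy for $f$ of value at least

$$\lambda-(n+\Gamma)\delta-2n^2\delta=(1-\varepsilon)\lambda .$$

It uses only comparisons, additions, and subtractions of the computed numbers, so each action takes polynomial time. □

The same proof applies if the operator may use the full capacities instead of a planned flow. One deletes the array $x$, takes $f=u$ in Lemmas 4 and 5, and omits Lemma 6.

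## 5. Hardness Results

**Theorem 3.** *Consider the problem of deciding, for a given integer $z$, whether $Z\ge z$, and the problem of deciding whether $Z_{\rm ms}\ge z$.*

*(a) Both are EXP-complete for every fixed $\Gamma\ge1$.*

*(b) On acyclic networks, both are EXP-complete for every fixed $\Gamma\ge2$.*

*(c) On acyclic networks, both are PSPACE-complete for $\Gamma=1$.*

### 5.1. Prescribing Supplies and Demands

A *pulse* $(v,r,\alpha,\beta)$ supplies $r$ units at node $v$ in each step of $[\alpha,\beta)$. Here $r$ is an integer, and a negative $r$ is a demand. Let $b$ be a sum of pulses with total zero. A *$b$-transshipment* is an array $\varphi\le u$ whose *stock*

$$\mathrm{st}(v,\theta):=b_v[\theta]+\mathrm{ex}_\varphi(v,\theta)$$

is always nonnegative and is zero at time $T$. Summing the stock over all nodes and times gives

$$\sum_v\sum_{\theta=1}^{T}\mathrm{st}(v,\theta)+\sum_e\tau_e\,\varphi_e[T]=-\sum_{v,\theta}\theta\, b_v(\theta). \tag{3}$$

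We *wrap* such an instance into an $s$-$t$-network as follows. Choose an integer $\Lambda$ that is at least $|r|\beta$ for every pulse. Rewrite each negative pulse that has $\alpha>0$ as the sum of $(v,r,0,\beta)$ and the *auxiliary* pulse $(v,-r,0,\alpha)$. Number the positive pulses $1,\dots,k$, and let $S_j\le\Lambda$ be the total of pulse $j$.

Add nodes $s$ and $t$, a node $w_j$ for each positive pulse, and the arcs below. Arcs of capacity zero are omitted.

| Pulse | Arc | Capacity | Transit time |
|---|---|---|---|
| positive, $j=(v,r,\alpha,\beta)$ | source arc $(s,w_j)$ | $\Lambda$ | $0$ |
| | feeder $(w_j,v)$ | $r$ | $\alpha$ |
| | bypass $(w_j,t)$ | $\Lambda-S_j$ | $T-1$ |
| negative, $(v,-r,0,\beta)$ | drain $(v,t)$ | $r$ | $T-\beta$ |

Bypasses and drains are called *outlets*. A bypass can be entered only in step 0, and a drain only in $[0,\beta)$. When full, the outlets carry exactly $k\Lambda$.

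**Lemma 7.** *Let $1\le\Gamma<k$.*

*(i) Every $b$-transshipment extends to a flow of value $k\Lambda$ in which each added arc has load at most $\Lambda$.*

*(ii) Every flow $f$ has $\mathrm{AVal}(f)\le(k-\Gamma)\Lambda$. If equality holds, then $f$ fills all outlets, and its restriction to the original arcs is a $b$-transshipment.*

**Proof.** For (i), send $\Lambda$ on each source arc in step 0, fill the outlets, and let each feeder deliver its pulse.

For (ii), removing the $\Gamma$ most loaded source arcs leaves at most $(1-\Gamma/k)\mathrm{Val}(f)\le(k-\Gamma)\Lambda$. Equality forces $\mathrm{Val}(f)=k\Lambda$ and load $\Lambda$ on every source arc. The outlets are then full, and feeder $j$ has load $S_j$. Its capacity and transit time prevent it from ever being ahead of its pulse. So the stock at each original node is at least the excess of $f$, and the two are equal at time $T$. □

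### 5.2. Encoding Computations

A *clause system* has variables $X_1,\dots,X_q$, a length $W$ written in binary, and clauses $c=1,\dots,\kappa$. Clause $c$ consists of a nonempty interval $I_c\subseteq[0,W)$ and a set of pairs $(\xi,d)$. Here $\xi$ is a literal and $d\geq 0$ is a shift with $I_c+d\subseteq[0,W)$.

A *solution* assigns a function $[0,W)\to[0,1]$ to each variable, with $\neg X:=1-X$, such that

$$\sum_{(\xi,d)\in c}\xi(\theta+d)\ge1\qquad\text{for all } c\text{ and all }\theta\in I_c .$$

**Lemma 8.** *Deciding whether a clause system has a solution is EXP-hard.*

**Proof.** Consider a deterministic one-tape machine with exponential running time. Choose an exponentially bounded $S$ that exceeds four times the sum of the input length and the running time. Start the machine in the middle of a tape with $S$ cells, and let halting configurations repeat. Concatenate its first $S$ configurations into a word $\omega$ of length $W:=S^2$. Each letter records a tape symbol and, if the head is there, the state.

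The cells near the ends of the tape stay blank and unvisited. So there is a fixed function $\pi$ with

$$\omega(\theta+S+1)=\pi\big(\omega(\theta),\omega(\theta+1),\omega(\theta+2)\big)\qquad\text{for }\theta\in[0,W-S-1).$$

Introduce a variable $X_a$ for each letter $a$. The first $S+1$ letters form polynomially many constant stretches. For a stretch of the letter $a$, impose $X_a(\theta)\ge1$ on that stretch. For each triple of letters, impose

$$\neg X_a(\theta)+\neg X_{a'}(\theta+1)+\neg X_{a''}(\theta+2)+X_{\pi(a,a',a'')}(\theta+S+1)\ge1$$

on $[0,W-S-1)$. Finally, impose $\neg X_a(\theta)\ge1$ everywhere for each letter $a$ that contains the rejecting state.

If the machine accepts, the indicator functions of $\omega$ form a solution. Conversely, every solution has $X_{\omega(\theta)}(\theta)=1$ for all $\theta$, by induction. So there is no solution if the machine rejects. □

Given a clause system, put $L:=(\kappa+1)W$, $T:=L+W+1$, and $D:=qW$. Its *gate network* is acyclic, has unit capacities, and is built as follows.

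- There are two nodes $p$ and $p'$. For each variable $X_i$ there is a node $v_i$ and an arc $(p,v_i)$ of transit time 0.
- For each of the two literals of $X_i$ there is a separate path from $v_i$ to $p'$ of transit time $L$, called its *track*.
- For each pair $(\xi,d)$ of clause $c$, the track of $\xi$ contains an arc of transit time 0, called a *gate*, at time distance $cW-d$ from its start. On each track these distances are distinct and lie strictly between 0 and $L$. All other track arcs have positive transit time.
- Each clause has nodes $c^+$ and $c^-$. Arcs of transit time 0 lead from $c^+$ to the tail of each of its gates, and from the head of each of its gates to $c^-$.

Let $b^1$ be the sum of the pulses $(p,q,1,W+1)$ and $(p',-q,L+1,T)$. Let $b^2$ supply one unit at $c^+$ and demand one unit at $c^-$ in each step of $J_c:=I_c+cW+1$. All steps of $J_c$ are at most $L$.

**Lemma 9.** *(i) If the system has a solution, there are a $b^1$-transshipment $\chi$ and a $b^2$-transshipment $\psi$ whose sum respects the capacities.*

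*(ii) If there are a $(b^1+b^2)$-transshipment $\varphi$ and a $b^2$-transshipment $\psi\le\varphi$, then the system has a solution.*

**Proof.** For (i), let $\chi$ send $1-\xi(\theta)$ along the track of $\xi$, starting in step $\theta+1$ and without waiting. For $\theta\in I_c$, the gate of $(\xi,d)$ then has spare capacity $\xi(\theta+d)$ in step $\theta+cW+1$. The clause says that these spare capacities sum to at least 1, so $\psi$ can use them.

For (ii), the right side of (3) vanishes for $b^2$. Hence $\psi$ holds no stock and uses no arc of positive transit time. It therefore sends one unit through the gates of $c$ in each step of $J_c$.

The array $\chi:=\varphi-\psi$, with supply $b^1$, has the same stock as $\varphi$. So it is a $b^1$-transshipment. It cannot use an arc at a clause node, so its $D$ units all follow tracks. Their total transit time $DL$ equals the right side of (3), and thus $\chi$ holds no stock either.

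Consequently, one unit enters each arc $(p,v_i)$ in each step of $[1,W+1)$ and moves on without waiting. Define $1-\xi(\theta)$ as the amount of $\chi$ that enters the track of $\xi$ in step $\theta+1$. The two literals of a variable then sum to 1. Since $\chi+\psi\le1$ on the gates, every clause holds. □

### 5.3. Exponential Time

**Proof of Theorem 3(a) and (b).** Both optima are values of linear programs of exponential size, so both problems are in EXP.

For hardness, it suffices to treat $\Gamma=1$ in (a) and $\Gamma=2$ in (b). Indeed, add an arc $(s,t)$ of capacity $z$ and transit time 0 for each further failure. The adversary must destroy all these arcs in step 0 to keep the value below $z$.

In each case we show that a solution of the clause system gives $Z_{\rm ms}\ge z$, and that $Z\ge z$ gives a solution. Both cases use the following observation.

> (∗) Suppose that $f$ attains the bound in Lemma 7(ii). Suppose also that a flow $g\le f$ sends nothing out of $p$ and fills the drains at the nodes $c^-$. Then the restriction of $g$ to the gate network is a $b^2$-transshipment.

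To see this, note that $g$ can reach these drains only through the feeders of the clause nodes. The total load of these feeders under $f$ equals that of the drains. So $g$ uses them fully and for nothing else. The conclusion follows as in Lemma 7(ii).

*Case: one failure.* Let $\Lambda:=qT$. Add to the gate network a node $p_0$ and two arcs of transit time 0. The arc $e^*=(p_0,p)$ has capacity $\Lambda$, and the arc $e'=(p',p_0)$ has capacity $D$.

Start from $b^1+b^2$ and move the pulse at $p$ to $p_0$. In step 0, also supply $D$ at $p'$, supply $\Lambda-D$ at $p_0$, and demand $\Lambda$ at $p$. Wrap this instance, and let $z:=(k-1)\Lambda$.

Suppose that the system has a solution. In step 0, send $D$ on $e'$ and $\Lambda$ on $e^*$. In each step of $[1,W+1)$, send $q$ on $e^*$. Add $\chi+\psi$ from Lemma 9(i), and extend the result to a flow $f$ by Lemma 7(i).

Every arc other than $e^*$ has load at most $\Lambda$, and $e^*$ carries only $D\le\Lambda$ after step 0. Following the routes therefore loses at most $\Lambda$, unless $e^*$ fails in step 0. In that event, drop $\chi$ and all flow into $p_0$. The $D$ units supplied at $p'$ wait there and replace the flow from the tracks. All outlets are then full except the drain at $p$, which again loses $\Lambda$. Hence $Z_{\rm ms}\ge z$.

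Conversely, suppose that $\mathrm{AVal}(f)\ge z$, and let $\varphi$ be the transshipment given by Lemma 7(ii). The demand at $p$ forces $\varphi$ to send $D$ on $e'$ and $\Lambda$ on $e^*$ in step 0, and nothing out of $p$ in that step.

The node $p'$ then receives nothing before step $L+1$. From $p_0$ no demand can be reached in time from step $L+1$ on. So $e'$ is not used after step 0. If we count the stock of $p_0$ as stock of $p$, the restriction of $\varphi$ to the gate network is a $(b^1+b^2)$-transshipment.

Let $g\le f$ be a flow of value at least $z$ that avoids $e^*$. It cannot reach $p$, whose drain carries $\Lambda$, so it fills all other outlets. By (∗) and Lemma 9(ii), the system has a solution.

*Case: two failures, acyclic network.* Wrap the gate network with supply $b^1+b^2$. Let pulse 1 be the one at $p$, and let pulse 2 be the auxiliary pulse at $p'$. There are $k\ge4$ positive pulses. Put $Q:=qT$ and $\Lambda:=(k-1)Q$, so that $S_j\le Q$ for all $j$.

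Add a node $t'$ and an arc $e^*=(t',t)$ of capacity $2\Lambda$ and transit time 0. Redirect the drain at $p'$ to $t'$. For each $j\ge2$, split the bypass of $w_j$ into two and redirect one part to $t'$. This part has capacity $Q-S_2$ if $j=2$ and capacity $Q$ otherwise.

The network is acyclic. Lemma 7 still holds, except that full outlets put load $\Lambda+D$ on $e^*$. Let $z:=(k-2)\Lambda$.

Suppose that the system has a solution. Extend $\chi+\psi$ to a flow. Decompose it into routes so that $\chi$ is fed by pulse 1, $\psi$ is fed at the nodes $c^+$, and each auxiliary pulse goes directly to its own drain. Two arcs other than $e^*$ meet routes of total weight at most $2\Lambda$.

It remains to consider pairs that contain $e^*$. The routes that avoid $e^*$ have weight $\Lambda-D$ on source arc 1 and weight $\Lambda-Q\le\Lambda-D$ on every other source arc. The same bounds apply to the bypasses. All remaining arcs have load at most $Q\le\Lambda-D$. So a pair containing $e^*$ also meets weight at most $2\Lambda$. Following the routes gives $Z_{\rm ms}\ge z$.

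Conversely, suppose that $\mathrm{AVal}(f)\ge z$. By Lemma 7(ii), $f$ restricts to a $(b^1+b^2)$-transshipment. Let $e^*$ and source arc 1 fail. The outlets that remain usable can carry

$$k\Lambda-(\Lambda+D)-(\Lambda-D)=z .$$

So a flow $g\le f$ of value at least $z$ fills them, and it sends nothing out of $p$. By (∗) and Lemma 9(ii), the system has a solution. □

The first construction also shows how far optimal flows are from being temporally repeated. Apply it to the system

$$X(0)\ge1,\qquad X(\theta)+X(\theta+1)\ge1,\qquad \neg X(\theta)+\neg X(\theta+1)\ge1 .$$

Its only solution alternates between 1 and 0. We obtain a fixed graph, with $T=5W+1$, in which every optimal flow changes its rate $\Omega(T)$ times on the first arc of a track. By Theorem 1, a number of changes polynomial in $\log T$ and $1/\varepsilon$ suffices to come within a factor $1-\varepsilon$.

### 5.4. One Failure in an Acyclic Network

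**Proof of Theorem 3(c).** We first show that for $\Gamma=1$ and an acyclic network,

$$Z=Z_{\rm ms}=\max_f\Big(\mathrm{Val}(f)-\max_e f_e[T]\Big). \tag{4}$$

Following the routes guarantees the right side. For the reverse inequality, let $e$ have positive load. Consider the nodes up to the tail of $e$ in a topological order. They form an $s$-$t$-cut that no arc enters, so the loads of the leaving arcs sum to $\mathrm{Val}(f)$. Hence the failure of $e$ loses at least $f_e[T]$.

*Membership.* The vectors $(\mathrm{Val}(f),(f_e[T])_{e\in E})$ form an integral polytope in $\mathbb R^{m+1}$ whose vertices have polynomial encoding length. By the equivalence of optimization and separation (Grötschel et al. 1988), (4) can be computed with polynomially many linear optimizations over this polytope.

Each of these is a minimum cost flow problem in $G^T$, and it has exponential size even when all numbers are written in unary. By the standard reduction, it becomes a minimum weight perfect matching problem in a bipartite graph of exponential size. With unary weights, that problem has uniform circuits of polylogarithmic depth (Fenner et al. 2016), so it can be solved in space polylogarithmic in its size. Thus (4) can be computed in polynomial space.

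*Hardness.* A bounded one-counter automaton has finitely many locations and a counter with values in $[0,S)$. A transition $r=(a,d,a')$ with $|d|<S$ leads from configuration $(a,c)$ to $(a',c+d)$, provided that both counter values are in range. With numbers in binary, it is PSPACE-complete to decide whether a target configuration is reachable from a start configuration (Fearnley and Jurdziński 2015).

We may assume that the start and target differ. Add a transition $(a,0,a)$ at every location. Form a bipartite graph with a left copy of every configuration except the target and a right copy of every configuration except the start. Its edges are the moves of the automaton.

This graph has a perfect matching exactly when the target is reachable. A simple run, together with the added transitions at all other configurations, is such a matching. Conversely, following a perfect matching from the start must end at the target.

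Let $T:=\Lambda:=6S$. Create nodes $a^+$ and $a^-$ for each location. For each transition $r=(a,d,a')$, create a node $v_r$, an arc $(a^+,v_r)$ of transit time 0, and an arc $(v_r,a'^-)$ of transit time $S+d$. All capacities are $\Lambda$. Let $I_r$ be the interval of counter values at which $r$ applies. Define two supply functions:

- $b^M$ supplies one unit at $a^+$ in step $1+c$ for each left copy $(a,c)$. It demands one unit at $a^-$ in step $1+S+c$ for each right copy $(a,c)$.
- For each $r$ and each $c\in I_r$, $b^A$ supplies one unit at $a^+$ in step $1+c$ and demands one unit at $a'^-$ in step $1+S+c+d$.

Let $b$ be the sum of three parts. The first is $b^M$. The second is $b^A-b^M$, delayed by $3S$ steps. The third supplies $\Lambda-|I_r|$ at $a^+$ and demands the same amount at $v_r$ in step 0, for each $r$. This is a sum of polynomially many pulses.

Wrap the instance. By (4) and Lemma 7, $Z\ge(k-1)\Lambda$ holds exactly when there is a $b$-transshipment with all loads at most $\Lambda$.

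Given a perfect matching, serve $b^M$ by its moves and the delayed part by all other moves. Serve the third part directly. The two arcs of each transition $r$ then have loads $\Lambda$ and $|I_r|$.

Conversely, take a $b$-transshipment with loads at most $\Lambda$. The arc leaving $v_r$ has load at most $|I_r|$. The net demand of all nodes $a^-$ together is $\sum_r|I_r|$, so equality holds for every $r$. The total transit time is therefore $\sum_r(S+d_r)|I_r|$, where $d_r$ is the counter change of $r$. This equals the right side of (3), because the two copies of $b^M$ cancel there. Hence no stock is ever held.

In step 0, the nodes $v_r$ absorb the whole supply. The flow sent in steps $1,\dots,S$ arrives before the delayed part begins, so it meets the demands of $b^M$ exactly. It is thus a fractional perfect matching, and a perfect matching exists. □

## 6. Conclusions

With a fixed number of failures, adaptive flows over time can be approximated to any accuracy without relaxing the deadline. On acyclic networks, this remains true when the failures occur at unknown times. Exact optimization, in contrast, is EXP-complete for a single failure.

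Several questions remain open. Our multistage scheme does not cover networks with cycles, where we cannot bound the mass of a near-optimal policy. The degrees of our running times grow linearly with $\Gamma$ in Theorem 1 and exponentially in Theorem 2, and we have not tested the refinement procedure computationally. Finally, our reductions do not produce series-parallel networks, so they do not restore the hardness claim of Bertsimas et al. (2013) for that class.
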